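# (1+ε)-Approximation Algorithm for a Multiple Depot, Terminal Hamiltonian Path Problem in Planar Graphs, with Empty Routes Allowed

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation schemes for one salesman in a planar graph do not carry over to many salesmen who must end at distinct terminals, because the number of salesmen crossing each separator has to be remembered. This paper gives a deterministic polynomial time $(1+\varepsilon)$-approximation algorithm for this problem, for every fixed $\varepsilon>0$, with the number of salesmen part of the input. The costs are shortest path distances in an undirected planar graph, terminals are freely assigned, and a salesman may go straight to a terminal without visiting a destination. The main step shows that a Lagrangian relaxation of the problem is nearly exact in planar graphs.

**Keywords:** Multiple Depot Routing, Hamiltonian Path Problem, Planar Graph, Lagrangian Relaxation, Approximation Scheme.

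## I. INTRODUCTION

An instance of the Multiple Depot, Terminal Hamiltonian Path Problem (MDTHPP) consists of $k$ depots with one salesman each, $k$ terminals and $n$ destinations. Routes are sought such that (1) every salesman travels from his depot to a terminal of his own, (2) every destination is served by one salesman and (3) the total length is least. Rathinam and Sengupta [20] also require every salesman to serve at least one destination. We drop this requirement, as Friggstad [11] does, and write MDTHPP$_0$ for the resulting problem.

We give a polynomial time approximation scheme (PTAS) for MDTHPP$_0$ in undirected planar graphs with arbitrary $k$. To our knowledge it is the first. The depots, terminals and destinations may be any vertices of the graph, so the result covers planar road networks and flight in the plane among polygonal obstacles. In general metrics there is no PTAS unless P = NP, even for $k=1$ [18]. Our proof does not cover the version in which empty routes are forbidden.

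In general metrics, matroid intersection gives a ratio of 2 [19], [11]. For fixed $k$, the best ratio for the Travelling Salesman Problem (TSP) can be matched up to $\varepsilon$ [21, Chapter 16]. For arbitrary $k$, recent work has concentrated on the Multiple Depot TSP, where salesmen return to their depots. Zhao, Liu and Xiao [22] obtain $1+1/\sqrt2$ for it, and Dahlmeier et al. [8] obtain $3/2$ in unweighted graphs. Alimi and Ruderer [1] treat prescribed depot–terminal pairs.

The report [20] states a ratio of $5/3$ for MDTHPP. It dualizes the degree constraints of a constrained forest and asserts that the corresponding Linear Program (LP) has integrality ratio at most $5/3$. This assertion fails even on a line. Put a depot $d$, a terminal $t$ and a destination $a$ at 0, put $d',t',a'$ at 1, and space destinations $v_1,\dots,v_m$ evenly from 0 to 1. (Coinciding points may be separated slightly.) The edges
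$$da,\ av_1,\ v_1t,\ v_1v_2,\dots,v_{m-1}v_m,\ d'a',\ a't'$$
form a constrained forest of cost 1. Its only wrong degrees are 3 at $v_1$ and 1 at $v_m$, so its average with its mirror image is feasible for the LP. Feasible routes cross each of the $m-1$ gaps an even number of times and avoid at most one, so they cost at least $2-2/(m-1)$. Deppert, Kaul and Mnich [10] found the same gap for the Multiple Depot TSP. We keep the Lagrangian approach of [20] but dualize different constraints.

For one salesman in a weighted planar graph, a PTAS was given by Arora et al. [2]. Klein [16], [15] gave a faster one and extended it to tours through a subset of the vertices. His method finds a cheap subgraph containing a nearly optimal solution, contracts a small part of it to obtain bounded treewidth, and applies dynamic programming. Bateni, Hajiaghayi and Marx [4] extended the method to Steiner forests. It relies on restoring the contracted edges by buying each a constant number of times. In MDTHPP$_0$, all $k$ salesmen may exploit the same contracted edge.

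Le [17] recently embedded planar graphs randomly into graphs of treewidth $O(\varepsilon^{-1}\log |V|)$. This gives a randomized PTAS for problems solvable in time single exponential in the treewidth. For MDTHPP$_0$ the dynamic program stores a flow value at every vertex of a bag, and the resulting running time is only quasi-polynomial.

### A. Our approach

We describe a solution as an integer flow with a connectivity requirement. After contracting a cheap forest $B$, we dualize the equations that determine the flow on $B$. The dual can be solved exactly. It yields a distribution over solutions of the contracted instance whose *average* flow on $B$ is cheap, although each individual solution may be very expensive there.

The main new step merges two solutions into one that behaves like their average. Their difference is a planar circulation, and therefore has a potential on the faces. We cut the plane along sparse level curves of this potential and use the two solutions in alternate stripes. Altering at most two stripes next to each connected set of cuts keeps every destination joined to a depot. Logarithmically many rounds of merging then bring the flow on $B$ close to its average, with an error independent of $k$.

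Face potentials are classical [14], and the random offset of the stripes follows Baker [3]. Rounding by repeated pairwise merging appears in other settings in [5] and [6].

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected undirected planar graph with positive integer edge costs $c_e$. Rational costs can be scaled. Travelling from $u$ to $v$ costs the shortest path distance $\operatorname{dist}(u,v)$. Depots, terminals and destinations are listed individually and located at vertices, and several may share a vertex. A vertex holding any of them is a *site*. Let $b(v)$ be the number of depots at $v$ minus the number of terminals at $v$.

We write $N$ for the input size and $\delta(S)$ for the set of edges with exactly one end in $S$. For a subgraph $H$, let $C_{opt}(H)$ be the optimal cost for the sites in $H$, with distances measured in $H$.

Give every edge a reference direction. A *plan* is a pair $p=(f,Z)$, where $f$ assigns an integer to each edge and $Z$ is a set of edges, such that

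- i. the net outflow of $f$ at each vertex $v$ is $b(v)$,
- ii. every destination is joined to a depot in the *support* $\{e:f_e\ne0\}\cup Z$.

Edges of $Z$ are travelled once in each direction, so the cost of the plan is
$$C(p)=\sum_e c_e|f_e|+2c(Z). \tag{1}$$
A plan *roots* a vertex if its support joins that vertex to a depot. Since $b$ sums to zero on each component of the support, a plan roots every site. Plans are defined in the same way in contracted graphs. There we keep loops and parallel edges, and a contracted vertex inherits all depots, terminals and destinations inside it.

**Lemma II.1:** Let $H$ be a subgraph of $G$ whose instance is feasible.

- (a) Let $J$ be a multiset of directed copies of edges of $H$, with net outflow $b(v)$ at each $v$, in which every destination is weakly connected to a depot. Then $J$ can be turned into feasible routes of no greater cost, in time polynomial in $N$ and $|J|$.
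- (b) $H$ has a plan of cost at most $C_{opt}(H)$ with $|f_e|\le L:=n+k$ for all $e$.

*Proof:* (a) Add a hub with one arc to each depot and one arc from each terminal. Every vertex is now balanced, and the component of the hub contains all destinations. An Euler circuit of this component splits at the hub into $k$ walks, with distinct depots and distinct terminals. Shortcut these walks.

(b) Optimal routes consist of $n+k$ shortest paths. Let $f$ be their net flow, and let $Z$ consist of the used edges with $f_e=0$. Each edge of $Z$ is used at least twice. ■

The next proposition allows us to work in a graph of small total cost.

**Proposition II.1:** For $0<\varepsilon\le 1/4$, one can find in polynomial time a subgraph $G'$ of the planar graph $G$, containing all sites, such that
$$c(G')=O(\varepsilon^{-9})\,C_{opt}(G),\qquad C_{opt}(G')\le(1+O(\varepsilon))\,C_{opt}(G).$$

*Proof:* See the appendix. ■

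## III. LAGRANGIAN DUAL OF MDTHPP$_0$

The components of $G'$ are independent instances. Let $H$ be one that contains a site, with a fixed planar embedding. For any integer $\tau\ge2$, the edges of a planar graph can be partitioned in polynomial time into $\tau$ classes, such that contracting any one class gives a graph with a computable tree decomposition of width $O(\tau)$ [16], [9]. Let $B$ be a maximal forest in the cheapest class of $H$, and let $\Gamma=H/B$. Then
$$c(B)\le c(H)/\tau, \tag{2}$$
and $\Gamma$ is a connected plane multigraph of treewidth $O(\tau)$. Each vertex $v$ of $\Gamma$ stands for a tree $B_v$, possibly a single vertex.

An *interval* at $v$ is a set $I$ of edge ends that are consecutive in the cyclic order around $v$. Let $f(I)$ be the net outflow through these ends: the tail of an edge $e$ contributes $f_e$ and its head contributes $-f_e$.

For an edge $e$ of $B_v$, let $S_e$ be the vertex set of the component of $B_v-e$ containing the tail of $e$. The ends of edges of $\Gamma$ that lie in $S_e$ form an interval $I_e$ at $v$. To see this, contract the two components of $B_v-e$ first and $e$ last. A flow $f$ on $\Gamma$ satisfying (i) extends uniquely to such a flow on $H$, and the value of the extension on $e$ is
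$$y_e(f)=b(S_e)-f(I_e). \tag{3}$$

Let $\mathcal P$ be the set of plans of $\Gamma$ with $|f_e|\le L$ for all $e$. Dualizing the equations (3) gives the problem of maximizing
$$w(\pi)=\min_{p=(f,Z)\in\mathcal P}\Big[C(p)+\sum_{e\in B}\pi_e\,y_e(f)\Big]\quad\text{subject to } |\pi_e|\le c_e\ \ (e\in B). \tag{4}$$
For a probability distribution $\mu$ on $\mathcal P$, define
$$C(\mu)=\mathbf E_\mu\, C(p)+\sum_{e\in B}c_e\,\big|\mathbf E_\mu\, y_e(f)\big|,\qquad C_{lp}(H)=\min_\mu C(\mu). \tag{5}$$

**Proposition III.1:** For rational $\pi$, a plan attaining $w(\pi)$ can be found with $N^{O(\tau)}$ arithmetic operations.

*Proof:* By (3), the objective is a constant plus one term for each edge of $\Gamma$. We use dynamic programming on the tree decomposition. A state at a bag records

- the net outflow along the processed edges at each vertex of the bag, an integer of absolute value at most $L|E|$,
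- the partition of the bag induced by the components of the processed support,
- which of these components contain a depot, and which contain a destination.

When a vertex $v$ is forgotten, its net outflow must equal $b(v)$. When the last bag vertex of a component is forgotten, the component must contain a depot if it contains a destination. There are $N^{O(\tau)}$ states and transitions. ■

**Proposition III.2:** We have $\max_\pi w(\pi)=C_{lp}(H)\le C_{opt}(H)$. A distribution attaining $C_{lp}(H)$ can be listed in time $N^{O(\tau)}$.

*Proof:* Write (4) as the LP of maximizing $t$ subject to $|\pi_e|\le c_e$ and
$$t\le C(p)+\sum_{e\in B}\pi_e y_e(f)\qquad\text{for all }p\in\mathcal P.$$
Its LP dual is (5). Proposition III.1 solves its separation problem, so the ellipsoid method solves it and also produces an optimal dual solution supported on the generated constraints [13].

For the inequality, take the plan of Lemma II.1(b) and restrict it to $\Gamma$. The restriction lies in $\mathcal P$, and $y_e$ recovers the original flow on each $e\in B$. The distribution concentrated on it has value at most $C_{opt}(H)$. ■

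## IV. APPROXIMATION ALGORITHM FOR MDTHPP$_0$

Let $0<\varepsilon\le1/4$, $K=\lceil1/\varepsilon\rceil$ and $\tau=\lceil\varepsilon^{-11}\rceil$. Algorithm *stripes* proceeds as follows.

- i. Compute $G'$. Carry out the remaining steps for each component $H$ that contains a site.
- ii. Choose $B$ and form $\Gamma=H/B$ as in Section III.
- iii. Compute a distribution $\mu$ attaining $C_{lp}(H)$.
- iv. Put $x_e=\mathbf E_\mu|f_e|$. Call a vertex $v$ of $\Gamma$ *busy* if $x(\delta(S))\ge K$ for every vertex set $S$ that contains $v$ and no site. In particular, sites are busy. Find an edge set $A$ joining every busy vertex to a site (Proposition V.1), and add $A$ to the set $Z$ of every plan.
- v. Merge the plans in pairs for $O(\log N)$ rounds (Propositions V.2 and V.3).
- vi. Expand each resulting plan to routes in $H$ (Section V-C), and keep the cheapest set of routes.

Our main result is the following.

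**Theorem IV.1:** When the costs are shortest path distances in an undirected planar graph and empty routes are allowed, algorithm *stripes* returns feasible routes of cost at most $(1+O(\varepsilon))\,C_{opt}(G)$. It is deterministic and runs in time $N^{O(\varepsilon^{-11})}$, for any number of salesmen. Hence MDTHPP$_0$ has a PTAS in planar graphs.

**Corollary IV.1:** There is a deterministic PTAS, for any number of salesmen, for (a) MDTHPP$_0$ in the Euclidean plane with polygonal obstacles and (b) the Multiple Depot TSP in undirected planar graphs, where depots may remain unused.

*Proof:* (a) Draw all unobstructed segments between sites and obstacle corners, and make their crossings vertices. This planar graph has polynomial size and preserves the distances between sites. Round its lengths up to rationals within a factor $1+\varepsilon$.

(b) Place a terminal at every depot. Any tours are then feasible routes. Conversely, feasible routes concatenate into closed walks through depots, which can be shortcut to tours. ■

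In case (b) only parities and connections need to be remembered, so the randomized method of [17] is also applicable there.

## V. PROOFS

Theorem IV.1 rests on the following bound for the relaxation (5). The bound uses planarity but not the treewidth of $\Gamma$.

**Theorem V.1:** Let $H$ be a connected plane instance of MDTHPP$_0$, let $B$ be any forest in $H$, and let $K$ be a positive integer. Given an explicitly listed rational distribution $\mu$ on $\mathcal P$, steps iv–vi return feasible routes of cost at most
$$\Big(1+\frac{24}{K}\Big)C(\mu)+16K\,c(B).$$
Their running time is polynomial in $N$, $K$ and the size of $\mu$.

Throughout this section, $F=\sum_e c_ex_e$. Note that $F\le C(\mu)$.

**Proposition V.1:** The set $A$ in step iv can be found in polynomial time with $c(A)\le 2F/K$.

*Proof:* Identify all sites of $\Gamma$ into one vertex. The busy vertices can be found by minimum cut computations. By their definition, $x/K$ has value at least 1 on every cut separating two of them. It is therefore feasible for the cut relaxation of the Steiner tree problem on the busy vertices. The algorithm of Goemans and Williamson [12] returns a Steiner tree costing at most twice the optimum of this relaxation. ■

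After step iv, every plan roots every busy vertex.

### A. Merging two plans

**Proposition V.2:** Let $M$ be a vertex set of the connected plane multigraph $\Gamma$ that contains all sites. Let $p^0=(f^0,Z^0)$ and $p^1=(f^1,Z^1)$ be plans that both root all of $M$, and let $q$ be a positive integer. In time polynomial in $q$ and the size of the input, one can list $2q$ plans such that a uniformly random member $(f,Z)$ of the list has the following properties.

1. It always roots all of $M$, and $f_e$ always lies between $f_e^0$ and $f_e^1$.
2. $\mathbf E f_e=\frac12(f^0_e+f^1_e)$ and $\mathbf E|f_e|\le\frac12(|f_e^0|+|f_e^1|)$ for every edge $e$.
3. $\mathbf E\,c(Z)\le\frac12\big(c(Z^0)+c(Z^1)\big)+\frac1q\sum_ec_e|f^1_e-f^0_e|$.
4. For every interval $I$ at a vertex of $M$, we always have $\big|f(I)-\frac12(f^0(I)+f^1(I))\big|\le3q$.

*Proof:* The difference $f^1-f^0$ is an integer circulation in a connected plane graph. Hence there is an integer potential $\psi$ on the faces with
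$$f^1_e-f^0_e=\psi(l_e)-\psi(r_e),$$
where $l_e$ and $r_e$ are the faces to the left and right of $e$ [14].

*Cutting the plane.* Choose $\theta\in\{0,\dots,q-1\}$ uniformly, and let *band* $j$ be the real interval $[\theta+jq,\ \theta+(j+1)q)$. Call $e$ a *seam* if $\psi(l_e)$ and $\psi(r_e)$ lie in different bands. Then
$$\Pr[e\text{ is a seam}]\le|f_e^1-f_e^0|/q. \tag{6}$$

Consider the plane graph consisting of the seams and all vertices of $\Gamma$. Call its components *knots* and its faces *patches*. A knot may be a single vertex. A patch $P$ consists of faces of $\Gamma$ glued along edges that are not seams. Their potentials therefore lie in one band, which we denote by $j(P)$. Every edge that is not a seam lies in one patch.

Say that a knot and a patch are *adjacent* if a vertex of the knot lies on the boundary of the patch. This bipartite adjacency graph is a tree. It is connected because $\Gamma$ is connected. To see that it has no cycle, fix a knot $X$. Each face of $X$ alone contains exactly one patch adjacent to $X$, since a thin collar along the boundary of that face is connected and avoids the other knots. Every other knot and every patch lies in a single face of $X$, and adjacent ones lie in the same face. Deleting $X$ therefore separates all its neighbours from one another.

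*Exits.* For $i\in\{0,1\}$, take the support of $p^i$ and contract every knot. Call a knot *$i$-rooted* if it is joined in this graph to a knot containing a depot. For an $i$-rooted knot without a depot, choose a path with fewest edges to such a knot, and call its first edge the *$i$-exit* of the knot.

An $i$-exit is not a seam. It leads to an $i$-rooted knot that is strictly closer to a depot, so the $i$-exits for a fixed $i$ form no directed cycle. Every knot meeting $M$ is both 0-rooted and 1-rooted.

*Colouring.* Root the adjacency tree at a patch $P_0$, and choose its colour $\sigma(P_0)\in\{0,1\}$ uniformly. This choice and $\theta$ give the $2q$ outcomes. Proceed down the tree. A knot $X$ with parent patch $P$ receives the colour $\sigma(X)=\sigma(P)$ and a function $s_X:\mathbf Z\to\{0,1\}$, defined as follows.

- If $X$ does not meet $M$, then $s_X(j)=\sigma(X)$ for all $j$.
- If $X$ meets $M$, then $s_X(j)=\sigma(X)$ when $j-j(P)$ is even, and also when $j$ is the band of a patch containing an exit of $X$. For all other $j$, $s_X(j)=1-\sigma(X)$.

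Each child patch $P'$ of $X$ receives the colour $s_X(j(P'))$. The same relation holds for the parent patch, so
$$\sigma(P)=s_X(j(P))\quad\text{whenever }X\text{ and }P\text{ are adjacent}. \tag{7}$$
In particular, a patch containing an exit of $X$ has colour $\sigma(X)$.

*The merged plan.* Let $\varphi_X:\mathbf R\to\mathbf R$ be the continuous function with $\varphi_X(0)=0$ and slope $s_X(j)$ on band $j$. For an edge $e$ with an end in $X$, define the integer
$$f_e=f_e^0+\varphi_X(\psi(l_e))-\varphi_X(\psi(r_e)). \tag{8}$$
This does not depend on the end chosen. A seam has both ends in one knot. For any other edge, lying in a patch $P$, equation (7) shows that either end gives $f_e=f_e^{\sigma(P)}$. Let $Z$ consist of all seams together with, in each patch $P$, the edges of $Z^{\sigma(P)}$. Thus $(f,Z)$ agrees with $p^{\sigma(P)}$ inside each patch $P$.

*Conservation and property 4.* Let $I$ be an interval at a vertex of a knot $X$. Let $\alpha$ and $\beta$ be the potentials of the faces just before and just after $I$ in counterclockwise order. The sums over $I$ telescope:
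$$f^1(I)-f^0(I)=\beta-\alpha,\qquad f(I)-f^0(I)=\varphi_X(\beta)-\varphi_X(\alpha). \tag{9}$$
When $I$ contains all ends at the vertex, $\alpha=\beta$. Hence $f$ has the same net outflows as $f^0$.

By (9), the deviation in property 4 equals $|g(\beta)-g(\alpha)|$, where $g(t)=\varphi_X(t)-t/2$. If $s_X$ alternated strictly, $g$ would be a zigzag of height $q/2$. When $X$ meets $M$, the function $s_X$ departs from strict alternation on at most two bands. Each of these changes $g(\beta)-g(\alpha)$ by at most $q$. The deviation is therefore at most $5q/2$.

*Costs.* Since $\varphi_X$ has slopes in $\{0,1\}$, the value $f_e$ lies between $f_e^0$ and $f_e^1$. For fixed $\theta$, changing $\sigma(P_0)$ complements all colours and all functions $s_X$. It therefore replaces $f$ by $f^0+f^1-f$. This proves the first part of property 2, and the second part follows by convexity of the absolute value. Each patch has each colour with probability $1/2$, which together with (6) proves property 3.

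*Connectivity.* All seams belong to $Z$, so every knot is connected in the new support. Call a knot $X$ *good* if it is $\sigma(X)$-rooted. Knots meeting $M$ are good.

Let $X$ be a good knot without a depot, and put $i=\sigma(X)$. Its $i$-exit lies in a patch $P$ of colour $i$, and so belongs to the new support. The knot $X'$ at the other end is $i$-rooted and adjacent to $P$. Either $X'$ meets $M$, or (7) gives $\sigma(X')=\sigma(P)=i$. In both cases $X'$ is good, and we can continue from $X'$.

If this process never reached a depot, it would enter a cycle of distinct knots. These knots and the patches containing their chosen exits form a closed walk in the adjacency tree that passes through each knot only once. In a tree, such a walk must enter and leave each knot through the same patch. All the chosen exits then lie in one patch, so they are $i$-exits for a single $i$. This is impossible. Hence all of $M$ is rooted, and $(f,Z)$ is a plan. ■

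### B. Bound on the variance of the flow

**Proposition V.3:** From the distribution produced by step iv, one can compute in polynomial time a distribution $\mu^*$ on plans that root all busy vertices, such that

1. $\mathbf E_{\mu^*}f=\mathbf E_\mu f$, and $\mathbf E_{\mu^*}|f_e|\le x_e$ for every edge $e$ of $\Gamma$,
2. $\mathbf E_{\mu^*}C(p)\le\mathbf E_\mu C(p)+24F/K$,
3. $\operatorname{Var}_{\mu^*}y_e(f)\le(13K)^2$ whenever $e\in B_v$ and $v$ is busy.

*Proof:* Let $m$ be the least nonnegative integer with $2^m\ge(L|E|)^2$, and put $q_j=\lceil K(5/4)^j\rceil$. Let $\mu_m$ be the distribution after step iv. For $j=m-1,\dots,0$, obtain $\mu_j$ by drawing two independent plans from $\mu_{j+1}$ and merging them by Proposition V.2, with $q=q_j$ and $M$ the set of busy vertices. Thus the stripes become narrower from round to round. Set $\mu^*=\mu_0$.

Claim 1 follows from property 2 of the merge.

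By property 3 of the merge, round $j$ increases $\mathbf E\,c(Z)$ by at most $2F/q_j$. These increases sum to at most $10F/K$. Step iv added at most $2F/K$. Since $c(Z)$ is counted twice in (1), claim 2 follows.

For claim 3, let $V_j$ be the variance of $f(I_e)$ under $\mu_j$. By (3), this is also the variance of $y_e(f)$. Conditioned on the two plans drawn, the merged value of $f(I_e)$ has their average as its mean, and it differs from that average by at most $3q_j$. Therefore
$$V_j\le\tfrac12V_{j+1}+9q_j^2. \tag{10}$$
Using $V_m\le(L|E|)^2$ and $q_j\le2K(5/4)^j$, we get
$$V_0\le 2^{-m}V_m+\sum_{j\ge0}2^{-j}\,9q_j^2\le1+36K^2\sum_{j\ge0}\Big(\frac{25}{32}\Big)^j\le169K^2.$$

The distributions can be maintained explicitly. In each round, list all pairs of plans and all $2q_j$ outcomes. The argument above uses only the expectations of $f_e$, $|f_e|$, $c(Z)$ and $y_e(f)^2$. Fixing these expectations and the total probability gives at most $2|E|+2$ linear equations in the probabilities. After each round, replace the probabilities by a basic nonnegative solution of these equations. At most $2|E|+2$ plans remain.

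Since $m=O(\log N)$, each $q_j$ is polynomial in $N$ and $K$. In one round, the bit length of a common denominator of the probabilities at most doubles and then increases by a polynomial amount. It therefore remains polynomial over all $m$ rounds. ■

### C. Proof of the approximation ratio

*Proof of Theorem V.1:* Take a plan $p=(f,Z)$ of $\mu^*$, and direct each edge according to the sign of $f_e$. Repeatedly remove a unit of flow around a directed cycle that contains no busy vertex, counting loops as cycles. This gives $f=f'+f''$ with $|f_e|=|f'_e|+|f''_e|$. Here $f''$ is a circulation avoiding the busy vertices, and every directed cycle of $f'$ contains a busy vertex.

Build a multiset $J$ of directed edges of $H$ from three parts.

- Take $f'$, extended to $B$ by (3).
- Take $|f''_e|$ undirected copies of each edge $e$. All degrees in $\Gamma$ are even, so each tree $B_v$ contains an even number of vertices of odd degree. Add a subset of $B$ to make all degrees in $H$ even, and orient the result along Euler circuits.
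- Take two opposite copies of each edge of $Z\cup B$.

The multiset $J$ has net outflow $b$, and it uses every edge of $B$ and of the support of $p$. By Lemma II.1(a), it gives feasible routes of cost at most
$$C(p)+\sum_{e\in B}c_e|y_e(f')|+3c(B). \tag{11}$$
We bound the expectation of $|y_e(f')|$ for $e\in B_v$.

*Case 1: $v$ is busy.* Then $y_e(f')=y_e(f)$, and Proposition V.3 gives
$$\mathbf E_{\mu^*}|y_e(f')|\le|\mathbf E_\mu y_e(f)|+13K.$$

*Case 2: $v$ is not busy.* Fix a set $S$ containing $v$ and no site, with $x(\delta(S))<K$. No vertex of $S$ is busy. Decompose $f'$ into unit flows on simple paths between sites and on simple cycles. Each path or cycle through $v$ contains a busy vertex, and so uses an edge of $\delta(S)$. It contributes at most 1 to $|f'(I_e)|$. Since $b(S_e)=0$,
$$\mathbf E_{\mu^*}|y_e(f')|\le\sum_{a\in\delta(S)}\mathbf E_{\mu^*}|f_a|\le x(\delta(S))<K.$$

By these two cases and Proposition V.3, the expectation of (11) is at most
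$$C(\mu)+24F/K+(13K+3)\,c(B).$$
The cheapest outcome costs no more than this. ■

*Proof of Theorem IV.1:* Sum the bound of Theorem V.1 over the components of $G'$. By Proposition III.2 and (2), the routes cost at most
$$\Big(1+\frac{24}{K}\Big)C_{opt}(G')+\frac{16K}{\tau}\,c(G').$$
Since $K/\tau=O(\varepsilon^{10})$, Proposition II.1 bounds this by $(1+O(\varepsilon))\,C_{opt}(G)$. All steps take time $N^{O(\tau)}$. ■

## REFERENCES

[1] Alimi, M., Ruderer, M., 2026. Improved approximation algorithms for Multi-Path TSP and Ordered TSP. arXiv:2611.29809.

[2] Arora, S., Grigni, M., Karger, D., Klein, P., Woloszyn, A., 1998. A polynomial-time approximation scheme for weighted planar graph TSP. *Proc. SODA*.

[3] Baker, B. S., 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41.

[4] Bateni, M., Hajiaghayi, M., Marx, D., 2011. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *Journal of the ACM* 58. arXiv:0911.5143.

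[5] Chazelle, B., Matoušek, J., 1996. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms* 21.

[6] Chekuri, C., Vondrák, J., Zenklusen, R., 2010. Dependent randomized rounding via exchange properties of combinatorial structures. *Proc. FOCS*.

[7] Cohen-Addad, V., Pilipczuk, M., Pilipczuk, M., 2019. Efficient approximation schemes for uniform-cost clustering problems in planar graphs. *Proc. ESA*.

[8] Dahlmeier, N., Luqué, R., Pabst, P., Vargas Koch, L., 2026. Approximation algorithms for Graphic Multi-Depot TSP and Graphic Multi-Path TSP. arXiv:2610.16893.

[9] Demaine, E. D., Hajiaghayi, M., Mohar, B., 2010. Approximation algorithms via contraction decomposition. *Combinatorica* 30.

[10] Deppert, M., Kaul, M., Mnich, M., 2023. A $(3/2+\varepsilon)$-approximation for multiple TSP with a variable number of depots. *Proc. ESA*.

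[11] Friggstad, Z., 2013. Multiple traveling salesmen in asymmetric metrics. *Proc. APPROX*. arXiv:1112.2930.

[12] Goemans, M. X., Williamson, D. P., 1995. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24.

[13] Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[14] Khuller, S., Naor, J., Klein, P., 1993. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics* 6.

[15] Klein, P. N., 2006. A subset spanner for planar graphs, with application to subset TSP. *Proc. STOC*.

[16] Klein, P. N., 2008. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing* 37.

[17] Le, H., 2026. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.

[18] Papadimitriou, C. H., Yannakakis, M., 1993. The traveling salesman problem with distances one and two. *Mathematics of Operations Research* 18.

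[19] Rathinam, S., Sengupta, R., 2006. Lower and upper bounds for a multiple depot UAV routing problem. *Proc. IEEE Conference on Decision and Control*.

[20] Rathinam, S., Sengupta, R., 2007. 5/3-approximation algorithm for a multiple depot, terminal Hamiltonian path problem. Research Report UCB-ITS-RR-2007-1, University of California, Berkeley.

[21] Traub, V., Vygen, J., 2024. *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press.

[22] Zhao, J., Liu, Y., Xiao, M., 2026. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537.

## VI. APPENDIX

We prove Proposition II.1 using two published results.

*Subset spanners* [15]. Given a connected subgraph $T$ of a planar graph $G$, one can find in polynomial time a subgraph of cost $O(\varepsilon^{-4})\,c(T)$ that preserves the $G$-distances between vertices of $T$ within a factor $1+\varepsilon$.

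*Prize-collecting clustering* [4, Section 3]. Given a graph with edge costs and vertex weights $\omega\ge0$, one can find in polynomial time a forest $Y$ with $c(Y)\le2\sum_v\omega(v)$ and the following property. For every subgraph $J$ there is a vertex set $W$ with $\omega(W)\le c(J)$ such that any two vertices outside $W$ that are connected in $J$ are connected in $Y$. In the terminology of [4], $W$ is the set of colours exhausted by $J$.

One further ingredient is needed. An optimal solution may use depots that an initial approximate solution leaves idle, and connecting all depots is too expensive. The next two lemmas select a cheap set of substitutes. The first adapts the use of Voronoi diagrams and portals in [7]. Write
$$\ell(u,d,v)=\operatorname{dist}(u,d)+\operatorname{dist}(d,v).$$

**Lemma VI.1:** Let $R$ be a nonempty vertex set of the planar graph $G$, and let $\lambda>0$. One can find in polynomial time $O(|R|/\varepsilon^2)$ depots, each within distance $8\lambda$ of $R$, with the following property. If $u,v\in R$ and $d$ is a depot within distance $2\lambda$ of both, then some selected depot $d'$ satisfies
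$$\ell(u,d',v)\le\ell(u,d,v)+4\varepsilon\lambda.$$

*Proof:* We may assume that $G$ is simple and has at least three vertices. Triangulate it with edges so costly that no distance changes. Let $\Phi$ be a spanning forest of shortest paths to $R$, with one tree for each vertex of $R$. The *spoke* of a vertex is its path to $R$ in $\Phi$.

Let $\Delta$ be the graph on the triangles whose edges are dual to the edges outside $\Phi$. It has maximum degree at most 3, and it is connected because $\Phi$ is acyclic. Fix a rooted spanning tree of $\Delta$. By Euler's formula, exactly $|R|-1$ edges of $\Delta$ lie outside this tree. Mark their ends, and mark one triangle at each vertex of $R$. Then close the marked set under lowest common ancestors.

At most $6|R|$ triangles are now marked, and each component of unmarked triangles is joined to the marked ones by at most two edges of $\Delta$. Call these components, and the individual marked triangles, *pieces*. There are at most $24|R|$ pieces.

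We claim that each piece has at most four spokes that together meet every path from a vertex of the piece to $R$. For a marked triangle, take the spokes of its three corners. For a component $U$, let $\partial U$ be the set of edges with exactly one side in $U$. Every vertex has even degree in $\partial U$, and at most two edges of $\partial U$ lie outside $\Phi$. Take the spokes of the ends of these edges.

Only those ends can have odd degree in $\partial U\cap\Phi$. By parity, every edge of $\partial U\cap\Phi$ has such a vertex below it in $\Phi$. Hence all vertices of $\partial U$ lie on the chosen spokes. A path from a vertex of $U$ to $R$ ends on a marked triangle. Its first vertex that lies on a triangle outside $U$ also lies on a triangle of $U$, and is therefore a vertex of $\partial U$. This proves the claim.

On each chosen spoke, the vertices within distance $2\lambda$ of $R$ form a path of length at most $2\lambda$. Choose at most $2/\varepsilon+1$ of them as *portals*, so that each is within $\varepsilon\lambda$ of a portal. For each piece and each pair $a,a'$ of its portals, possibly equal, find a depot $d'$ minimizing $\ell(a,d',a')$. Select it if this minimum is at most $6\lambda$. The selected depots satisfy the bounds on number and distance.

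Given $u$, $v$ and $d$, take a piece containing $d$. Shortest paths from $d$ to $u$ and to $v$ meet its spokes within distance $2\lambda$ of $R$. They therefore pass within $\varepsilon\lambda$ of portals $a$ and $a'$. We have $\ell(a,d,a')\le4\lambda+2\varepsilon\lambda\le6\lambda$, so a depot $d'$ was selected for this pair. It satisfies
$$\ell(u,d',v)\le\operatorname{dist}(u,a)+\ell(a,d,a')+\operatorname{dist}(a',v)\le\ell(u,d,v)+4\varepsilon\lambda.\qquad■$$

**Lemma VI.2:** Let $T$ be a connected subgraph of the planar graph $G$ that contains a depot. One can find in polynomial time a connected subgraph $T'\supseteq T$ of cost $O(\varepsilon^{-4})\,c(T)$ with the following property. For all vertices $u,v$ of $T$ and every depot $d$ of $G$, some depot $d'$ in $T'$ satisfies
$$\ell(u,d',v)\le(1+16\varepsilon)\,\ell(u,d,v).$$

*Proof:* Let $\rho(u)$ be the distance from $u$ to the nearest depot. For each power of two $\lambda$, put
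$$Q_\lambda=\{u\in V(T):\varepsilon\lambda/2<\rho(u)\le\lambda\}.$$
Let $R_\lambda$ be a maximal subset of $Q_\lambda$ with pairwise distances greater than $\varepsilon\lambda$. Apply Lemma VI.1 to each nonempty $R_\lambda$, and obtain $T'$ by joining the selected depots to $T$ along shortest paths. The added cost is $O(\varepsilon^{-2})\sum_\lambda|R_\lambda|\lambda$.

To bound this sum, regard edges as line segments. From each $u\in R_\lambda$, follow a path in $T$ towards a depot for length $\varepsilon\lambda/4$. For fixed $\lambda$ these arcs are disjoint, and $\varepsilon\lambda/4<\rho<2\lambda$ on all of them. A point of $T$ thus lies on an arc for only $O(\log(1/\varepsilon))$ values of $\lambda$. Consequently
$$\sum_\lambda|R_\lambda|\lambda=O(\varepsilon^{-1}\log(1/\varepsilon))\,c(T),$$
which proves the cost bound.

Suppose that $u,v\in Q_\lambda$ and that $d$ is within distance $\lambda$ of both. Move $u$ and $v$ to their nearest points of $R_\lambda$, apply Lemma VI.1, and move them back. This gives a depot $d'$ in $T'$ with
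$$\ell(u,d',v)\le\ell(u,d,v)+8\varepsilon\lambda. \tag{12}$$
Now let $u,v,d$ be arbitrary, and put $\ell=\ell(u,d,v)$.

*Case 1: $\rho(u)$ and $\rho(v)$ both exceed $\varepsilon\ell$.* Choose $\lambda$ with $\lambda/2<\ell\le\lambda$. Then $u,v\in Q_\lambda$, and (12) gives the result.

*Case 2: one of them, say $\rho(u)$, is at most $\varepsilon\ell$.* We claim that $T'$ has a depot $d'$ within $3\rho(u)$ of $u$. This is clear if $\rho(u)=0$. Otherwise apply (12) to the pair $u,u$ and the depot nearest to $u$, with $\lambda/2<\rho(u)\le\lambda$. This gives $\operatorname{dist}(u,d')\le\rho(u)+4\varepsilon\lambda\le3\rho(u)$. Hence
$$\ell(u,d',v)\le\operatorname{dist}(u,v)+6\rho(u)\le(1+6\varepsilon)\ell.\qquad■$$

*Proof of Proposition II.1:* Write $C_{opt}=C_{opt}(G)$. In the metric on the sites, compute a cheapest assignment of depots to terminals, and a cheapest forest on the depots and destinations that joins every destination to a depot. Each costs at most $C_{opt}$. Realize both by shortest paths in $G$, directing the assignment paths towards the terminals and taking the forest paths in both directions. The resulting multiset $J_0$ costs at most $3C_{opt}$.

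Call the weak components of $J_0$, including isolated sites, *groups*. Each group contains a depot, and $J_0$ serves each group by itself in the sense of Lemma II.1(a). Contract each group in $G$, and give it weight equal to $1/\varepsilon$ times the cost of its part of $J_0$. Give all other vertices weight zero. Prize-collecting clustering returns a forest $Y$ with $c(Y)\le6C_{opt}/\varepsilon$.

Call the components of the undirected graph $J_0\cup Y$ that contain a site *clusters*. Their total cost is $O(1/\varepsilon)\,C_{opt}$. For each cluster $T$, compute $T'$ by Lemma VI.2 and then a subset spanner for $T'$. Let $G'$ be the union of all the subgraphs $T'$ and their spanners. Then $c(G')=O(\varepsilon^{-9})\,C_{opt}$.

It remains to find good routes in $G'$. Let $J^*$ be the multiset of directed edges used by optimal routes. The clustering property, applied to the edges of $J^*$, gives a set $W$. The parts of $J_0$ in the groups of $W$ cost at most $\varepsilon C_{opt}$ in total. We serve these groups by $J_0$, and call the depots, terminals and destinations in all other groups *regular*.

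Let $J$ consist of $J^*$ and a reversed copy of $J_0$ on the groups of $W$. It costs at most $(1+\varepsilon)C_{opt}$. Its net outflow is $b(v)$ at regular sites and zero elsewhere. The reversed edges lie inside groups, so the clustering property shows that the regular sites of any weak component of $J$ belong to one cluster $T$. Each such component has equally many regular depots and regular terminals. Consider a component containing a regular site.

*Case 1: it contains a regular depot.* The argument of Lemma II.1(a) gives routes from its regular depots to its regular terminals that serve its regular destinations, at no greater cost than the component. Every leg of these routes joins two vertices of $T$.

*Case 2: it contains no regular depot.* Then it is Eulerian. It contains some depot $d$, because it contains an optimal route serving one of its destinations. Shortcut an Euler circuit to a closed tour $d,u,\dots,v,d$ through its regular destinations. By Lemma VI.2, we may replace $d$ by a depot $d'$ in $T'$, increasing the cost by a factor of at most $1+16\varepsilon$. A salesman at $d'$ performs this tour before starting his own route.

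In both cases every leg has both ends in one subgraph $T'$, so its length in $G'$ is at most $1+\varepsilon$ times its length in $G$. Therefore
$$C_{opt}(G')\le(1+\varepsilon)^2(1+16\varepsilon)\,C_{opt}+\varepsilon\,C_{opt}=(1+O(\varepsilon))\,C_{opt}.\qquad■$$
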